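\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mcal}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Communication vs Adaptive Computation:\\ the trade-off curve when servers listen first}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known optimal trade-off between computation and communication in coded MapReduce assumes that servers choose which intermediate values to compute before the shuffle starts. We ask what changes if they may listen first. We consider i.i.d.\ intermediate values, the usual symmetric placement of each file at $r$ of $K$ servers with $2\le r<K$, and expected loads in the limit of many files and vanishing error.
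For every distribution of the values on a finite alphabet, we find the new trade-off exactly when $r=2$. For every $r$, we find it within $2(1-p_{\max})\log_2(2r)$ bits per shuffled value, where $p_{\max}$ is the probability of the most likely value. For increasingly sparse binary values, a vanishing amount of extra computation per value cuts communication by a factor arbitrarily close to $r$.
We then show that the known curve can be beaten even for uniform bit strings, for which it was proved. This happens whenever the budget of computations per shuffled value is a non-integer between $2$ and $r$. The gain for uniform values is small, and linear schemes cannot obtain it.
\end{abstract}

\section{Introduction}
Coded Distributed Computing (CDC)~\cite{li} shortens the shuffle of a MapReduce job by computing each intermediate value at several servers, so that one coded packet can serve several receivers. Ezzeldin, Karmoose and Fragouli~\cite{ekf} separated the cost of computing from the cost of storing. They fixed the number $r$ of copies of each file and asked for the least communication under a budget on the number of computations. They gave a lower bound for a class of XOR schemes. Yan, Yang and Wigger~\cite{yyw} later showed that, for uniform values, this curve is the exact trade-off over all encoders and decoders.

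In the accounting of~\cite{ekf}, a packet that serves $\ell$ receivers costs $\ell^2$ computations. Only $\ell$ of them are made by the sender. The other $\ell(\ell-1)$ produce side information, which is not needed until the packet arrives. Yet in~\cite{li,ekf,yyw} all computations are chosen before the first transmission. Can a server spend its budget better if it listens before it computes?

A small example suggests that it can. Let $r=2$, and let each value be empty with probability $9/10$ and a long random string otherwise. Suppose that we can afford to compute a tenth of the shuffled values twice. If that tenth is chosen in advance, communication drops by $5\%$. If the first server to compute a value announces whether it is empty, the second can recompute just the nonempty values, and communication drops by almost $50\%$.

The first part of this paper determines how far this idea goes. We describe a scheme with one round of announcements, and we prove a lower bound that allows any number of rounds and any private rule for choosing further computations. The two agree for $r=2$. For every $r$ they differ by at most $2(1-p_{\max})\log_2(2r)$ bits per shuffled value (Theorem~\ref{thm:main}). For fixed $r$, this gap is negligible relative to the entropy of a value, both when that entropy is large and when it is small.

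The second part considers uniform bit strings, where no value is more worth recomputing than another. Here the curve of~\cite{ekf,yyw} remains optimal up to two computations per shuffled value, and at all budgets for linear schemes. Nevertheless, we go strictly below it at every non-integer budget between $2$ and $r$ (Theorem~\ref{thm:uniform}). Three servers announce very noisy parities, and another server computes only if these are consistent. The gain is tiny, but it shows that the optimality of the known curve depends on the timing of the computations, even for uniform values.

\smallskip
\noindent{\bf Related Work.}
The closest results are those of~\cite{ekf,yyw}. Linear dependence among intermediate values is exploited in~\cite{horii}, and values of unequal, designed sizes are used in~\cite{flcd}. In both, the computations are fixed in advance.
Buying side information after hearing a message is the subject of the ``vending machine'' of Permuter and Weissman~\cite{pw}, which has multiterminal extensions such as~\cite{as}. Our first scheme combines their lossless code with the shuffle of~\cite{li}. As they point out, their converse does not cover actions that depend on side information already bought, whereas our servers may act in this way and also transmit what they buy.
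Our lower bound starts from the induction over subsets of servers in~\cite{li,yyw} and the rectangle property of protocols~\cite{kn}. Its new step handles sets of computed values that depend on the data. The last stage of our second scheme is an instance of communication for omniscience~\cite{cn}.

\section{System Model}
\noindent{\bf Notation.} We write $[a:b]=\{a,\dots,b\}$. Logarithms are to base $2$, and $h$ is the binary entropy function. The function $f$ satisfies $f(g)=1/g$ at positive integers and is linear between them. It is convex and decreasing.

\smallskip
\noindent{\bf MapReduce framework.}
There are $K$ servers, $N$ files and $Q$ output functions. Function $q$ needs one intermediate value $v_{q,n}$ from each file $n$. The values are i.i.d.\ with law $P$ and entropy $H$ on a finite alphabet $\mcal V$, where $|\mcal V|\ge2$ and $P(v)>0$ for all $v$. Servers learn about values only by computing them and by listening to a lossless broadcast channel. They share a random string that is independent of the values. A scheme has four phases.

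\noindent 1) {\em Placement Phase:} As in~\cite{li,ekf}, $N=\binom Kr\eta_1$ and $Q=K\eta_2$. Each set of $r$ servers stores its own $\eta_1$ files, and each server is assigned its own $\eta_2$ functions. We assume $2\le r<K$ and put $\eta=\eta_1\eta_2$.

\noindent 2) {\em Map Phase:} Each server computes a set of values from its files. These sets do not depend on the values, and together they contain every value.

\noindent 3) {\em Shuffle Phase:} Servers broadcast one bit at a time. The shared string and the transcript so far determine who sends the next bit, or that the phase is over. At any time, a server may compute more values from its files. It chooses these values, and its bits, using everything it has seen.

\noindent 4) {\em Reduce Phase:} Each server may compute more values in the same way. It then outputs all values needed by its functions.

A scheme is \emph{non-adaptive} if it computes only in the Map phase. For $\mcal V=\{0,1\}^T$, a scheme is \emph{linear} if each broadcast bit is an XOR of bits computed by its sender, and the choices of XORs and computations depend only on the shared string and the transcript so far.

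\smallskip
\noindent{\bf Performance metrics.}
The server that needs a value is its \emph{reducer}. A value is \emph{local} if its reducer stores the file, and \emph{remote} otherwise. There are $M=(1-r/K)NQ$ remote values. They form \emph{classes} of size $\eta$, one for each reducer and each set of $r$ other servers. Each of the $rNQ/K$ local values costs at least one computation. In our schemes it is computed once, by its reducer.

For $c\in[1,r]$, the pair $(c,R)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $\eta$, some scheme has error probability at most $\epsilon$ and meets two constraints.

\noindent$\bullet$ {\em Computation Load.} The expected number of computations is at most $rNQ/K+(c+\epsilon)M$.

\noindent$\bullet$ {\em Communication Load.} The expected number of broadcast bits is at most $(R+\epsilon)M$.

Let $R(c)$ be the least achievable $R$, and let $R_0(c)$ be the same quantity for non-adaptive schemes. Both are convex, since each class can be split between two schemes. For $T$-bit values, the load of~\cite{ekf} is $L=(1-r/K)R/T$. In these units, the linear program of~\cite{ekf} and the optimal trade-off of~\cite[Theorem~1]{yyw} both equal $Tf(c)$.

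\section{On the relation between listening and computation}
We first give a scheme in which announcements direct the computations. We then bound what any scheme can achieve.

\smallskip
\noindent{\bf An overview of the coding tools.} We use three known facts.

\noindent 1) {\em Delivery with gain $g$}~\cite{li}. Suppose that for each server $k$ and each set $\mcal S$ of $g$ other servers, the members of $\mcal S$ know a string wanted by $k$, and that all these strings have equal length. Cut each string into $g$ parts, one for each member of $\mcal S$. Within each set of $g+1$ servers, every member broadcasts the XOR of its $g$ parts. Each receiver knows all terms except the one it wants. The cost is $1/g$ per delivered bit.

\noindent 2) {\em Announcing}~\cite[Section~III]{sfrl}. Let $(Z,U)$ have mutual information $I$. A server that sees $Z$ can send a prefix-free message of expected length at most $I+\log(I+1)+5$ which, together with shared randomness, determines a sample of $U$ with the exact conditional law given $Z$. For $n$ i.i.d.\ symbols, announcing thus costs $I+o(1)$ bits per symbol.

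\noindent 3) {\em Hashing}~\cite{sw}. For $n$ i.i.d.\ copies of a finite-valued pair $(Z,W)$, some function of $Z^n$ with $n(H(Z|W)+o(1))$ bits determines $Z^n$ from $W^n$ with probability $1-o(1)$.

We will hash subsequences that are selected by announced symbols. Given the announcements, such a subsequence is i.i.d. With probability $1-o(1)$ its length is within $o(n)$ of its mean, so the hash lengths can be fixed in advance. The $o(\eta)$ values left over by rounding are sent uncoded.

\smallskip
\noindent{\bf Hinted CDC (H-CDC).} For $V\sim P$ and a jointly distributed $G\in[1:r]$, define
\begin{equation}\label{eq:RH}
 S(G)=\sum_{g=1}^r\Big(1-\frac1g\Big)\Pr(G=g)\,H(V|G=g),\qquad R_H(c)=H-\max_{\E G\le c}S(G).
\end{equation}

\begin{prop}\label{prop:hint}
$R(c)\le R_H(c)$ and $R_0(c)\le Hf(c)$.
\end{prop}
\begin{proof}
Split each class evenly among the orderings $(k_1,\dots,k_r)$ of the servers that store it. In each part, $k_1$ computes all values and announces a hint $G$ for each. A value with hint $g$ is then computed by $k_2,\dots,k_g$, so it costs $\E G$ computations on average. The values with hint $g$ are hashed at rate $H(V|G=g)$. All orderings are used equally, so these hashes can be delivered with gain $g$. The cost per value is
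\[
 I(V;G)+\sum_g\frac1g\Pr(G=g)H(V|G=g)=H-S(G).
\]
For the second claim, take $G\in\{\lfloor c\rfloor,\lceil c\rceil\}$ with mean $c$, independent of $V$. The hints can then be read from the shared string before the Map phase.
\end{proof}

\smallskip
\noindent{\bf Lower Bound on Communication load.}
Let $\pi$ be a distribution on $\mcal V$ with full support, and let $\mcal F\subseteq\mcal V$. Put $\imath(v)=\log\frac1{P(v)}$, $\jmath(v)=\log\frac1{\pi(v)}$, and
\[
 \psi(v,j)=\begin{cases}(1-1/j)\,\jmath(v)+1,& v\in\mcal F,\\ \frac12(j-1)\,\jmath(v),& v\notin\mcal F.\end{cases}
\]
The next theorem says that, on average, computing a value $v$ at $j$ servers saves at most $\psi(v,j)$ bits.

\begin{thm}\label{thm:lb}
If $(c,R)$ is achievable, there is a pair $(V,J)$ with $V\sim P$, $J\in[1:r]$ and $\E J\le c$ such that
$R\ge H-\E\,\psi(V,J)$ for every choice of $\pi$ and $\mcal F$.
\end{thm}
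\begin{proof}
Take a scheme, and fix the shared string and the local values. The scheme is then a deterministic function of the remote values $\mathbf V=(V_1,\dots,V_M)$. Let $X$ be the transcript and $J_i$ the number of servers that ever compute $V_i$. For each $i$, pick a server that computes $V_i$ in the Map phase and call it the \emph{owner} of $i$. The other $r-1$ servers that store the file are the \emph{helpers} of $i$. If the error probability is $\epsilon'$, Fano's inequality bounds the entropy of $V_i$ given its estimate by $\delta=2\sqrt{\epsilon'}+\epsilon'\log|\mcal V|$.

For a complete transcript $x$, run the program of server $k$ as if $x$ were being broadcast. This gives a decision tree that reads coordinates of $\mathbf V$, including those computed in the Reduce phase. Say that $k$ \emph{accepts} $x$ if all the bits it would send agree with $x$. Then $X=x$ if and only if all servers accept $x$.

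Fix a set $\mcal A$ of servers. Let $\mcal B$ be the random set of indices that are computed or needed by a member of $\mcal A$, and let $\rho_{\mcal A}$ be the partial assignment $(V_i)_{i\in\mcal B}$. Call $i$ \emph{open} if neither its owner nor its reducer is in $\mcal A$. Every index outside $\mcal B$ is open.

For a partial assignment $\rho$, let $P(\rho)$ be the probability that $\mathbf V$ agrees with $\rho$, and let $q(x|\rho)$ be the probability of $X=x$ given this agreement. Let $(x,\rho)$ be a possible value of $(X,\rho_{\mcal A})$. On all inputs that agree with $\rho$, the trees of $\mcal A$ for $x$ follow the same accepting paths. Hence
\begin{equation}\label{eq:atom}
 \Pr(X=x,\rho_{\mcal A}=\rho)=P(\rho)\,q(x|\rho),
\end{equation}
and no input agrees with two different $\rho$ that are possible with the same $x$. Define
\[
 \Phi(\mcal A)=\E\log\frac1{q(X|\rho_{\mcal A})}\ \ge 0,\qquad\text{so that}\quad \Phi(\emptyset)=H(X).
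\]

\noindent{\em (i) Adding one server.} Fix a possible pair $(x,\rho)$ and a server $k\notin\mcal A$. Restrict the tree of $k$ for $x$ by $\rho$. Identify each accepting leaf with the assignment $\lambda$ that its path reads outside $\rho$. Let the weight $w_k(\lambda)$ be the product of the following factors:
\begin{itemize}
\item $P(\lambda_i)\,2^{-\one\{\lambda_i\in\mcal F\}}$ for each $i$ outside $\rho$ that $k$ owns (all of these are read);
\item $\pi(\lambda_i)$ for each $i$ outside $\rho$ that $k$ reads as a helper;
\item $\pi(\rho_i)$ for each open $i$ in $\rho$ with $\rho_i\notin\mcal F$ that $k$ reads as a helper.
\end{itemize}
Let $a_k=a_k(x,\rho)$ be the total weight of the accepting leaves.

Given $(X,\rho_{\mcal A})=(x,\rho)$, the leaf $\lambda_k$ actually reached has law $P(\lambda)q(x|\rho\lambda)/q(x|\rho)$. Its relative entropy with respect to $w_k/a_k$ is nonnegative, so
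\begin{equation}\label{eq:leaf}
 \E\log\frac{q(X|\rho_{\mcal A}\lambda_k)}{q(X|\rho_{\mcal A})}\ge\E\log\frac1{a_k}+\E\log\frac{w_k(\lambda_k)}{P(\lambda_k)}.
\end{equation}
Let $\omega_k$ be the assignment to the indices outside $\mcal B$ whose reducer is $k$. Server $k$ cannot read these, and $\rho_{\mcal A\cup\{k\}}=\rho_{\mcal A}\lambda_k\omega_k$. Bayes' rule gives
\begin{equation}\label{eq:demand}
 \E\log\frac{q(X|\rho_{\mcal A\cup\{k\}})}{q(X|\rho_{\mcal A}\lambda_k)}=\E\log\frac1{P(\omega_k)}-H(\omega_k|X,\rho_{\mcal A},\lambda_k).
\end{equation}
The triple $(X,\rho_{\mcal A},\lambda_k)$ determines the output of $k$. The last entropy is therefore at most $\delta$ times the number of open indices with reducer $k$. The left sides of \eqref{eq:leaf} and \eqref{eq:demand} add up to $\Phi(\mcal A)-\Phi(\mcal A\cup\{k\})$.

\smallskip
\noindent{\em (ii) Decoupling the servers.} Let $t(\rho)$ count the open indices in $\rho$ with value in $\mcal F$. We claim that, summing over possible pairs,
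\begin{equation}\label{eq:kraft}
 \sum_{(x,\rho)}P(\rho)\,2^{-t(\rho)}\prod_{k\notin\mcal A}a_k(x,\rho)\le1 .
\end{equation}
To prove this, we give the servers inconsistent inputs. Draw $\mathbf V$. For each open $i$, independently toss a fair coin and draw a sample $V_{i,k}\sim\pi$ for each helper $k\notin\mcal A$. This helper receives $V_{i,k}$ in place of $V_i$, unless $V_i\in\mcal F$ and the coin shows heads. All other inputs are unchanged.

Let $\mcal E_{x,\rho}$ be the event that $\mathbf V$ agrees with $\rho$ and every server accepts $x$ on its own input. These events are disjoint. For equal $x$ this was noted after \eqref{eq:atom}. For different $x$, the sender of the first differing bit cannot accept both.

The event $\mcal E_{x,\rho}$ occurs if $\mathbf V$ agrees with $\rho$, the $t(\rho)$ coins counted above show heads, and each $k\notin\mcal A$ has an accepting leaf $\lambda$ with the following properties:
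\begin{itemize}
\item for each $i$ in the first group of factors, $V_i=\lambda_i$, and coin $i$ shows tails if $\lambda_i\in\mcal F$;
\item for each $i$ in the second group, $V_{i,k}=\lambda_i$;
\item for each $i$ in the third group, $V_{i,k}=\rho_i$.
\end{itemize}
Indeed, every index outside $\rho$ has its owner outside $\mcal A$, and that owner's condition forces the helpers outside $\mcal A$ to receive their own samples. Each server thus follows the path to its leaf. The listed conditions have probability $w_k(\lambda)$, and they are incompatible for different leaves of one tree. The conditions for different servers, and those on $\rho$ and its coins, concern disjoint sets of independent variables. So $\Pr(\mcal E_{x,\rho})$ is at least the summand in \eqref{eq:kraft}, which proves the claim.

Comparing \eqref{eq:atom} with \eqref{eq:kraft} by nonnegativity of relative entropy, we get
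\begin{equation}\label{eq:han}
 \sum_{k\notin\mcal A}\E\log\frac1{a_k}\ge\Phi(\mcal A)-\E\,t(\rho_{\mcal A}).
\end{equation}

\noindent{\em (iii) Averaging over $\mcal A$.} Sum \eqref{eq:leaf} and \eqref{eq:demand} over $k\notin\mcal A$ and apply \eqref{eq:han}. Let $n_i$ be the number of helpers outside $\mcal A$ that compute $V_i$, so that $n_i=J_i-1$ for $i\notin\mcal B$. We obtain
\begin{equation}\label{eq:rec}
 \sum_{k\notin\mcal A}\big[\Phi(\mcal A)-\Phi(\mcal A\cup\{k\})\big]\ge\Phi(\mcal A)+\sum_i\E\,b_i,
\end{equation}
where
\begin{align*}
 b_i={}&\one\{i\notin\mcal B\}\big[J_i\,\imath(V_i)-(J_i-1)\jmath(V_i)\big]-\one\{i\text{ open}\}\big[\one\{V_i\in\mcal F\}+\delta\big]\\
 &-\one\{i\text{ open},\,i\in\mcal B,\,V_i\notin\mcal F\}\,n_i\,\jmath(V_i).
\end{align*}
Now let $\mcal A$ omit each server with probability $s$, independently of the other servers and of $\mathbf V$. Put $\varphi(s)=\E\,\Phi(\mcal A)$. The left side of \eqref{eq:rec} has mean $s\varphi'(s)$, so $(\varphi(s)/s)'\ge s^{-2}\sum_i\E\,b_i$. Since $\varphi\ge0$ and $\varphi(1)=H(X)$,
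\begin{equation}\label{eq:int}
 H(X)\ge\sum_i\int_0^1\frac{\E\,b_i}{s^2}\,ds .
\end{equation}
Given $\mathbf V$, the index $i$ is open with probability $s^2$ and lies outside $\mcal B$ with probability $s^{J_i+1}$. Also, $n_i\one\{i\text{ open},\,i\in\mcal B\}$ has mean $(J_i-1)(s^3-s^{J_i+1})$. The $i$-th integral is therefore the expectation of
\[
 \imath(V_i)-\Big(1-\frac1{J_i}\Big)\jmath(V_i)-\one\{V_i\in\mcal F\}-\delta-\one\{V_i\notin\mcal F\}(J_i-1)\Big(\frac12-\frac1{J_i}\Big)\jmath(V_i),
\]
which equals $\imath(V_i)-\psi(V_i,J_i)-\delta$.

The transcripts are prefix-free, so their expected length is at least $H(X)$. Average over the shared string and the local values, using that $\delta$ is concave and increasing in $\epsilon'$. The computation constraint gives $\sum_i\E J_i\le(c+\epsilon)M$. Finally, let $\epsilon\to0$ along a sequence for which the law of $(V_i,J_i)$, with $i$ uniform, converges. The limit does not depend on $\pi$ or $\mcal F$.
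\end{proof}

The same argument identifies the baseline against which we measure adaptive schemes.

\begin{prop}\label{prop:base}
$R_0(c)=Hf(c)$ for every $P$. If $P$ is uniform on $\{0,1\}^T$, then linear schemes, adaptive or not, need $R\ge Tf(c)$.
\end{prop}
\begin{proof}
Repeat the last proof with $w_k(\lambda)=P(\lambda)$. Then $a_k$ is the probability that $k$ accepts $x$, given that $\mathbf V$ agrees with $\rho$. We show that \eqref{eq:han} holds with $t=0$ in both cases.

For a non-adaptive scheme, $\mcal B$ is fixed. Giving each server outside $\mcal A$ an independent copy of the coordinates outside $\mcal B$ proves \eqref{eq:kraft} with $t=0$. For a linear scheme, the inputs that agree with $\rho$ and make $k$ accept $x$ form an affine space. These spaces have a common point. Codimension is subadditive, so $q(x|\rho)\ge\prod_{k\notin\mcal A}a_k$.

Thus \eqref{eq:int} holds with $b_i=\one\{i\notin\mcal B\}\imath(V_i)-\delta\,\one\{i\text{ open}\}$, and gives $R\ge\E[\imath(V)/J]$. In the first case $J$ is independent of $V$, and in the second $\imath$ is constant. Hence $R\ge H\,\E f(J)\ge Hf(c)$. Proposition~\ref{prop:hint} gives the matching upper bound on $R_0$.
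\end{proof}

\smallskip
\noindent{\bf Minimum Communication.} We now compare H-CDC with the lower bound.

\begin{thm}\label{thm:main}
Let $2\le r<K$ and $p=1-\max_vP(v)$.

\noindent(a) For every $c\in[1,r]$, \ $R_H(c)-2p\log(2r)\le R(c)\le R_H(c)$.

\noindent(b) Let $c\in(1,r]$, and suppose that $r=2$ or $c-1\le|\mcal V|\min_vP(v)$. Then
\begin{equation}\label{eq:exact}
 R(c)=R_H(c)=H-\frac12\sum_v m(v)\log\frac{c-1}{m(v)},\qquad m(v)=\min\{P(v),\tau\},
\end{equation}
where $\tau\le\max_vP(v)$ is chosen so that $\sum_vm(v)=c-1$.
\end{thm}
\begin{proof}
Let $(V,J)$ be given by Theorem~\ref{thm:lb} for $R=R(c)$.

(a) We turn $J$ into a hint by changing it only on a most likely value $v_0$. Put
\[
 z=\E[(J-1)\one\{V=v_0\}],\qquad \kappa=\frac{z}{(r-1)p}.
\]
Let $G=J$ when $V\ne v_0$. For $g\ge2$, set $\Pr(V=v_0,G=g)=\kappa\Pr(V\ne v_0,J=g)$, and give the remaining mass of $v_0$ to $G=1$. This is possible because $\kappa p\le1-p$. Since $\E[(G-1)\one\{V=v_0\}]\le\kappa(r-1)p=z$, we have $\E G\le c$.

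Let $P_g$ be the law of $V$ given $V\ne v_0$ and $J=g$. If that event is null, let $P_g$ be any law on $\mcal V\setminus\{v_0\}$. Choose $\mcal F=\mcal V\setminus\{v_0\}$ and
\[
 \pi(v)=\frac{1}{r^2(1+\kappa)}\sum_{g=1}^rP_g(v)\quad(v\ne v_0),\qquad \pi(v_0)=1-\frac1{r(1+\kappa)} .
\]
For each pair $(v,g)$ of positive probability with $v\ne v_0$ and $g\ge2$, we have $\Pr(V=v|G=g)=P_g(v)/(1+\kappa)\le r^2\pi(v)$. The values in $\mcal F$ therefore contribute at most $S(G)+2p\log r+p$ to $\E\psi$. The value $v_0$ contributes nothing if $z=0$, and otherwise contributes
\[
 \frac z2\log\Big(1+\frac1{r(1+\kappa)-1}\Big)\le\frac{z\log e}{2(r-1)\kappa}=\frac{p\log e}2<p .
\]
So $R(c)\ge H-S(G)-2p\log(2r)\ge R_H(c)-2p\log(2r)$. The upper bound is Proposition~\ref{prop:hint}.

(b) The hint $G\in\{1,2\}$ with $\Pr(V=v,G=2)=m(v)$ attains the right side of \eqref{eq:exact}. For the converse, take $\mcal F=\emptyset$ and $\pi=m/(c-1)$. Put $m'(v)=\E[(J-1)\one\{V=v\}]$ and $\beta=\log\frac{c-1}\tau\ge0$. Then $\jmath(v)\ge\beta$, with equality unless $P(v)<\tau$.

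If $c-1\le|\mcal V|\min P$, no value has $P(v)<\tau$. If $r=2$, each such value satisfies $m'(v)\le P(v)=m(v)$. In both cases $\sum_vm'(v)\le c-1$ gives
\[
 2\,\E\psi=\beta\sum_vm'(v)+\sum_vm'(v)(\jmath(v)-\beta)\le\sum_vm(v)\jmath(v).\qedhere
\]
\end{proof}

By part (b), the first repeated computations save $\frac12\log|\mcal V|$ bits each, for every $r$. Without listening they save $\frac12H$. Listening therefore helps for every non-uniform $P$. The effect is large when the values record rare events, such as matches in a search.

\begin{cor}\label{cor:sparse}
Fix $r$ and $\alpha\in(0,1)$. Let the values be Bernoulli$(p)$, and let $c=1+p^\alpha$. As $p\to0$,
\[
 \frac{R(c)}H\to\alpha+\frac{1-\alpha}r,\qquad\text{whereas}\qquad\frac{R_0(c)}H\to1 .
\]
\end{cor}
\begin{proof}
Here $H\sim p\log(1/p)$, so the gap in Theorem~\ref{thm:main}(a) is $o(H)$. It remains to estimate the maximum in \eqref{eq:RH}. We use $a\log(b/a)\le b\,h(a/b)\le a\log(eb/a)$ for $0<a\le b$.

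Any admissible $G$ has $b=\Pr(G\ge2)\le p^\alpha$ and $a=\Pr(V=1,G\ge2)\le p$. Concavity of entropy gives $S(G)\le(1-1/r)\,b\,h(a/b)\le(1-1/r)\,p\log(ep^{\alpha-1})$. Conversely, let $G=r$ on an event of probability $b=p^\alpha/(r-1)$ that contains $\{V=1\}$, and let $G=1$ elsewhere. Then $S(G)\ge(1-1/r)\,p\log(b/p)$. Both bounds are asymptotic to $(1-1/r)(1-\alpha)H$. The claim about $R_0$ follows from Proposition~\ref{prop:base}.
\end{proof}

For example, take $r=5$, $p=10^{-3}$ and $c=1.2$. A hint of this form with $\Pr(G=5)=0.05$ gives $R(c)\le0.505H$, while $R_0(c)=0.9H$.

\section{An Achievable Trade-off for Uniform Values}
Let $P$ now be uniform on $\{0,1\}^T$. Since $H(V|G=g)\le T$, we have $R_H(c)=Tf(c)$, so H-CDC gains nothing. By Proposition~\ref{prop:base}, neither does any linear scheme. Is the curve of~\cite{ekf,yyw} then optimal among all schemes? The answer is yes for $r=2$ and no for every larger $r$.

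\begin{thm}\label{thm:uniform}
Let $P$ be uniform on $\{0,1\}^T$, where $T\ge1$, and let $2\le r<K$.

\noindent(a) $R(c)=Tf(c)$ for $c\in[1,2]$, and $R(c)\ge Tf(c)-1$ for all $c\in[1,r]$.

\noindent(b) For each integer $g\ge2$ there is $\gamma_g>0$, depending only on $g$, such that for $r\ge g+1$ and $c\in[g,g+1]$,
\[
 R(c)\le Tf(c)-\gamma_g\min\{c-g,\ g+1-c\}.
\]
\end{thm}

The first claim of (a) is Theorem~\ref{thm:main}(b), together with Theorem~\ref{thm:lb} for $\mcal F=\emptyset$ at $c=1$. The second is Theorem~\ref{thm:lb} with $\pi=P$ and $\mcal F=\mcal V$. We prove (b) with the following scheme.

\smallskip
\noindent{\bf Parity-CDC (P-CDC).}
The scheme makes three noisy announcements about a group of values. Some outcomes leave the group slightly cheaper to deliver, even after paying for the announcements, and others leave it slightly more expensive. Either change is divided by the coding gain. We therefore keep the gain at $g$ after a favourable outcome and raise it to $g+1$ after an unfavourable one.

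We may assume $T\ge2$. For $T=1$, merge the values of each class in pairs, which only halves $\gamma_g$.

A \emph{cell} consists of an ordered tuple of $g+2$ distinct servers, which we label $1,\dots,g+2$, and values $v_1,\dots,v_{g+2}$. Server $i$ needs $v_i$, and the other $g+1$ servers store its file. To form cells, split each class evenly among the $(g+1)$-subsets of the servers that store it. Each pair of a reducer and a set of $g+1$ other servers then receives the same number of values. So the remote values can be partitioned into cells, with equally many cells for each ordered tuple.

Let $e_1,e_2,e_3$ be the nonzero vectors of $\mathbb F_2^2$. Let $\chi_i:\mathbb F_2^2\to\{\pm1\}$ be the nontrivial character with $\chi_i(e_i)=1$, so that $\chi_1\chi_2\chi_3=1$. For $i\le3$, let $y_i$ be $e_i$ times the first bit of $v_i$. For $i\ge4$, let $y_i$ be the first two bits of $v_i$. Put $Y=\sum_{i=1}^{g+2}y_i$. Then $Y$ is uniform, and for $i\le3$ the parity $\chi_i(Y)$ does not depend on $v_i$. For a small $\theta>0$, each cell is treated as follows.

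\noindent$\bf 1)$ In the Map phase, each server $i\le g+1$ computes every value of the cell except $v_i$. Server $g+2$ computes nothing.

\noindent$\bf 2)$ Each server $i\le3$ announces $U_i=\chi_i(Y)\xi_i$, where the $\xi_i$ are signs of mean $\theta$, independent of each other and of the values. The three servers use independent parts of the shared string, and each codes over all cells of the tuple. Put $\sigma=U_1U_2U_3$.

\noindent$\bf 3)$ If $\sigma=+1$, server $g+2$ now computes $v_1,\dots,v_{g+1}$. All $g+2$ values are hashed, and the hashes are delivered with gain $g+1$.

\noindent$\bf 4)$ If $\sigma=-1$, no more values are computed. The value $v_{g+2}$ is delivered uncompressed with gain $g+1$. The others are hashed, and the hashes are delivered with gain $g$.

Hashes are taken over the cells with the same tuple and the same outcome $u$ of $U=(U_1,U_2,U_3)$. Whenever $v_i$ is hashed, server $i$ has computed all other values $v_{-i}$ of the cell. The rate $H(v_i|v_{-i},U=u)$ therefore suffices. All tuples are used equally, which gives the equal string lengths needed for delivery. Three observations determine the cost.

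\smallskip
\noindent\textbf{Obs. 1.} For an outcome $u$ with product $\sigma$, the identity $\chi_1\chi_2\chi_3=1$ gives
\[
 \prod_{i=1}^3\big(1+\theta u_i\chi_i(y)\big)=(1+\sigma\theta^3)\Big(1+\mu_\sigma\sum_{i=1}^3\sigma u_i\chi_i(y)\Big),\qquad\mu_\sigma=\frac{\sigma\theta+\theta^2}{1+\sigma\theta^3}.
\]
Hence $\Pr(U=u)=(1+\sigma\theta^3)/8$. The three signs $\sigma u_i$ have product $1$. So given $U=u$, one value of $Y$ has probability $(1+3\mu_\sigma)/4$, and the other three have probability $(1-\mu_\sigma)/4$. Each $\chi_i(Y)$ has conditional mean $\pm\mu_\sigma$. Define
\[
 D_\sigma=2-H(Y|U=u),\qquad d_\sigma=1-H(\chi_i(Y)|U=u),\qquad\Delta_\sigma=3d_\sigma-D_\sigma .
\]
Write $\mu=\mu_\sigma$ and use $(1+x)\ln(1+x)=x+x^2/2-x^3/6+O(x^4)$. Then
\begin{align*}
 D_\sigma\ln2&=\tfrac14(1+3\mu)\ln(1+3\mu)+\tfrac34(1-\mu)\ln(1-\mu)=\tfrac32\mu^2-\mu^3+O(\mu^4),\\
 d_\sigma\ln2&=\tfrac12(1+\mu)\ln(1+\mu)+\tfrac12(1-\mu)\ln(1-\mu)=\tfrac12\mu^2+O(\mu^4).
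\end{align*}
The quadratic terms cancel in $\Delta_\sigma$, leaving
\begin{equation}\label{eq:cubic}
 \Delta_\sigma=\sigma\theta^3/\ln2+O(\theta^4).
\end{equation}

\noindent\textbf{Obs. 2.} The announcements cost $3-3h(\frac{1+\theta}2)$ bits per cell. On the other hand, $\E D_\sigma=I(Y;U)=H(U)-3h(\frac{1+\theta}2)$. So their cost is $\E D_\sigma+\zeta$, where
\[
 \zeta=3-H(U)=1-h\Big(\frac{1+\theta^3}2\Big)=O(\theta^6).
\]

\noindent\textbf{Obs. 3.} The announcements depend on the values only through $Y$. For $i\ge4$, the values $v_{-i}$ are independent of $Y$. Given them, $Y$ is equivalent to the first two bits of $v_i$. For $i\le3$, the values $v_{-i}$ reveal $\chi_i(Y)$ and nothing else about $Y$. Given them, $Y$ is equivalent to the first bit of $v_i$. The remaining bits of $v_i$ stay uniform and independent. Therefore
\[
 H(v_i|v_{-i},U=u)=\begin{cases}T-1+H(Y|\chi_i(Y),U=u)=T-D_\sigma+d_\sigma,&i\le3,\\ T-2+H(Y|U=u)=T-D_\sigma,&i\ge4.\end{cases}
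\]

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
By Obs.~3, the delivery cost of a cell is
\begin{align*}
 \sigma=+1:&\quad\frac{(g+2)(T-D_+)+3d_+}{g+1}=\Big[\frac{(g+2)T}{g+1}\Big]-D_++\frac{\Delta_+}{g+1},\\
 \sigma=-1:&\quad\frac T{g+1}+\frac{(g+1)(T-D_-)+3d_-}{g}=\Big[\frac T{g+1}+\frac{(g+1)T}g\Big]-D_-+\frac{\Delta_-}g .
\end{align*}
Each bracket equals $\sum_iT/J_i$, where $J_i\in\{g,g+1\}$ is the number of servers that compute $v_i$. Both values of $J_i$ occur with positive probability, so the computation load $c_g$ of the scheme lies in $(g,g+1)$. Since $f$ is linear on $[g,g+1]$, the bracket has mean $(g+2)Tf(c_g)$.

By Obs.~2, the terms $-D_\sigma$ repay the announcements up to $\zeta$. The total cost per cell is thus $(g+2)Tf(c_g)+\Gamma$, where by \eqref{eq:cubic}
\[
 \Gamma=\zeta+\frac{1+\theta^3}2\cdot\frac{\Delta_+}{g+1}+\frac{1-\theta^3}2\cdot\frac{\Delta_-}{g}=-\frac{\theta^3}{2g(g+1)\ln2}+O(\theta^4).
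\]
The number $\Gamma$ depends only on $g$ and $\theta$. Fix $\theta$ so small that $\Gamma<0$. Then $R(c_g)\le Tf(c_g)-|\Gamma|/(g+2)$. We also have $R\le Tf$ at $g$ and at $g+1$. Convexity of $R$ now gives the claim with $\gamma_g=|\Gamma|/(2g+4)$, where the extra factor $2$ covers $T=1$.
\end{proof}

\begin{rem}
The lower bound of~\cite{ekf} allows partial computations, in which a fraction of a value costs the same fraction of a computation. A $T$-bit value can then be treated as $T$ one-bit values, and the saving in Theorem~\ref{thm:uniform}(b) is multiplied by $T$. In that model the relative gain does not vanish for long values. With whole computations, Theorem~\ref{thm:uniform} shows that it is $\Theta(1/T)$ at each fixed non-integer $c\in(2,r)$.
\end{rem}

The smallest case of P-CDC has $K=4$, $r=3$ and $g=2$. With $T\ge2$ and $\theta=0.1$, we get $c_g\approx2.625$, $\Delta_+\approx1.66\cdot10^{-3}$, $\Delta_-\approx-1.23\cdot10^{-3}$ and $\Gamma\approx-3\cdot10^{-5}$ bits per cell. This saving is far too small for practice, unlike the one in Corollary~\ref{cor:sparse}. Together with Theorem~\ref{thm:main}, however, it settles when listening is useless. For a law $P$ with full support on $\{0,1\}^T$ and $2\le r<K$, fixing the computations in advance is optimal at every budget if and only if $P$ is uniform and $r=2$. We have not determined the whole curve $R(c)$ exactly for $r\ge3$. In particular, we do not know whether uniform values admit a gain at the integer budgets $3\le c\le r-1$.

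\end{document}
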